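\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}

\newcommand{\calG}{{\cal G}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Truncated and concave total variation on a general graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Truncated total variation with non-convex unary terms can be minimized exactly on a tree, but is NP-hard on general graphs. We study its approximability for scalar labels and non-negative unary terms, allowing each edge to take its penalty from a family of non-decreasing concave functions. We characterize the families for which the standard linear programming relaxation has a bounded integrality gap: their members must agree on the scales at which they are nearly flat, and on those at which they are nearly linear. For these families we give a randomized constant-factor approximation algorithm. In particular, every single concave penalty admits the factor $68$, regardless of its shape, the graph and the number of labels. For all other families, any constant factor is NP-hard to achieve if the Unique Games Conjecture holds. For truncated total variation with thresholds that vary by a factor $\kappa$ between edges, we obtain the factor $4\log_2\kappa+16$ and, under the same conjecture, a lower bound of $\Omega(\log\kappa/\log\log\kappa)$.
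\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the minimization problem
\begin{equation}
\min_{x\in\Lambda^V} f(x),\qquad f(x)=\sum_{i\in V}f_i(x_i)+\sum_{(i,j)\in E}w_{ij}\,g_{ij}(|x_j-x_i|).
\label{eq:main}
\end{equation}
Here $(V,E)$ is an arbitrary graph, possibly with parallel edges, and $\Lambda\subset\mathbb R$ is a finite set of labels. The unary terms $f_i$ and the weights $w_{ij}$ are non-negative and otherwise arbitrary. Each $g_{ij}$ belongs to a given family $\calG$ of {\em penalties}. A penalty is a non-decreasing concave function $g$ on $[0,\infty)$ with $g(0)=0$ and $g(z)>0$ for $z>0$. Examples are total variation (TV) $z$, truncated TV $\min\{z,M\}$, the Potts penalty $\one[z>0]$, the powers $z^\gamma$ with $0<\gamma<1$, and $\log(1+z)$.

Kolmogorov, Pock and Rolinek~\cite{KPR} solve the continuous version of~\eqref{eq:main} on a tree, for truncated TV with a separate truncation on every edge. They also sketch an extension to piecewise-linear concave penalties. For 2D images they decompose the grid into chains, which in the non-convex case comes with no guarantee. We ask for which penalties a constant-factor guarantee is possible once the graph is no longer a tree.

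Statements about running time use two conventions:
\begin{itemize}
\item {\em The input is rational, and an oracle returns the values of the penalties as rational numbers of polynomial size.}
\item {\em Uniform and exponential random variables can be sampled exactly.}
\end{itemize}
Real-valued labels with continuous piecewise-linear unary terms, as in~\cite{KPR}, reduce to a finite $\Lambda$; see Sec.~\ref{sec:prelim}.

Let $\OPT$ be the optimum of~\eqref{eq:main} and $\LP$ the optimum of its standard relaxation, recalled in Sec.~\ref{sec:prelim}. The {\em integrality gap} $\alpha(\calG)\in[1,\infty]$ is the least $\alpha$ such that $\OPT\le\alpha\cdot\LP$ for all instances with penalties in $\calG$, over all graphs and label sets.

\paragraph{Concave penalties}
For a penalty $g$ write $\bar g(z)=g(z)/z$. We say that $g$ is {\em flat} on $[s,t]$ if $g(t)\le2g(s)$, and {\em nearly linear} on $[s,t]$ if $\bar g(s)\le2\bar g(t)$. Let $K(\calG)$ be the least $K\in[2,\infty]$ such that, for all $g,\varphi\in\calG$ and $0<s\le t$,
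\begin{subequations}\label{eq:K}
\begin{align}
g\text{ is flat on }[s,t]&\quad\Longrightarrow\quad\varphi(t)\le K\varphi(s),\\
g\text{ is nearly linear on }[s,t]&\quad\Longrightarrow\quad\bar\varphi(s)\le K\bar\varphi(t).
\end{align}
\end{subequations}

\begin{theorem}\label{th:main}
Let $\calG$ be a non-empty family of penalties and let $K=K(\calG)$.
\begin{itemize}
\item[(a)] If $K<\infty$, then a randomized polynomial-time algorithm returns a labeling $x$ with $\Ex f(x)\le34K\cdot\LP$.
\item[(b)] If $K>(2n)^{n+1}$ for an integer $n\ge4$, then $\alpha(\calG)\ge n/144$. Thus $\alpha(\calG)=\Omega(\log K/\log\log K)$, and $\alpha(\calG)$ is finite if and only if $K$ is finite.
\item[(c)] If $K=\infty$ and the Unique Games Conjecture holds, then it is NP-hard to approximate~\eqref{eq:main} within any constant factor.
\end{itemize}
\end{theorem}

As functions of $K$, the bounds in (a) and (b) are both best possible up to constant factors (Proposition~\ref{prop:sharp}). A family with one member has $K=2$, which gives the following.

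\begin{corollary}\label{cor:single}
If all edges use the same penalty, with arbitrary non-negative weights, then~\eqref{eq:main} has a randomized polynomial-time algorithm with expected approximation factor $68$.
\end{corollary}

\paragraph{Truncated TV}
The pairwise terms $\min\{w_{ij}|z|,C_{ij}\}$ of~\cite{KPR} correspond to $g_{ij}(z)=\min\{z,M_{ij}\}$ with {\em thresholds} $M_{ij}=C_{ij}/w_{ij}$. For this model our bounds differ only by a $\log\log$ factor.

\begin{theorem}\label{th:ttv}
Consider truncated TV with $\max M_{ij}\le\kappa\cdot\min M_{ij}$.
\begin{itemize}
\item[(a)] A randomized polynomial-time algorithm returns a labeling $x$ with $\Ex f(x)\le(4\log_2\kappa+16)\cdot\LP$.
\item[(b)] As $\kappa\to\infty$, the integrality gap is $\Omega(\log\kappa/\log\log\kappa)$, even on outerplanar graphs with only two distinct thresholds.
\item[(c)] Assume the Unique Games Conjecture. For every sufficiently large fixed $\kappa$, approximation within a factor $\Omega(\log\kappa/\log\log\kappa)$ is NP-hard on general graphs.
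\end{itemize}
\end{theorem}

For example, energies with only TV edges can be minimized exactly, and energies with only Potts edges have a $2$-approximation. Under the conjecture, energies with edges of both kinds admit no constant factor.

\subsection{Related work}
\paragraph{Algorithms}
Convex pairwise terms on ordered labels reduce to a minimum cut~\cite{Ishikawa}. With a single penalty, problem~\eqref{eq:main} is a case of metric labeling. The Potts penalty has a $2$-approximation~\cite{BVZ,KT}. For truncated TV with a common threshold, Gupta and Tardos~\cite{GT} obtained the factor $4$ and Chekuri et al.~\cite{CKNZ} obtained $2+\sqrt2$. In these special cases the known constants are much smaller than ours, which we have not optimized. The survey~\cite{LSH} collects such results, and~\cite{Kumar} turns several rounding procedures into move-making algorithms.

To our knowledge, the best previous bound valid for every concave penalty was the factor $O(\log|\Lambda|)$ for general metrics~\cite{KT,FRT}, obtained by embedding the labels into random trees. For $z^\gamma$ such embeddings give a factor that is independent of $\Lambda$ but diverges as $\gamma\to1$~\cite{Leeb}. If the thresholds of truncated TV vary, replacing them by a common one gives the factor $(2+\sqrt2)\kappa$.

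Our algorithm alternates two known rounding steps on a randomly shifted hierarchy of intervals. One is the threshold rounding of~\cite{CKNZ}. The other is the rounding of~\cite{KT}, expressed with exponential clocks as in~\cite{BNS}. Top-down rounding on a hierarchy also comes from~\cite{KT}. The scales at which we switch between the two steps are modeled on the discretizing sequences for concave functions used in interpolation theory~\cite{BK}.

\paragraph{Lower bounds}
Karloff et al.~\cite{KKMR} proved a logarithmic integrality gap for metric labeling, with a specially constructed metric on the labels. In our constructions the labels lie on a line and each penalty alone has a bounded gap. The large gap comes from the interaction of two penalties. The passage from integrality gaps to hardness under the Unique Games Conjecture~\cite{Khot} is due to Manokaran et al.~\cite{MNRS} and Ene et al.~\cite{EVW}.

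\section{Preliminaries}\label{sec:prelim}
\paragraph{Penalties}
A penalty $g$ is subadditive, so $g(|a-b|)$ is a metric. It is continuous on $(0,\infty)$, and $\bar g$ is non-increasing. Consequently
\begin{equation}
g(s)\min\{1,t/s\}=\bar g(s)\min\{s,t\}\le g(t)\qquad\forall s,t>0.
\label{eq:basic}
\end{equation}
In particular, $g$ is both flat and nearly linear on every interval $[s,2s]$.

\paragraph{Relaxation}
For probability distributions $p,q$ on $\Lambda$, let $W_g(p,q)$ be the minimum of $\Ex\,g(|a-b|)$ over all couplings of $a\sim p$ and $b\sim q$. The relaxation assigns a distribution $p_i$ to each node:
\begin{equation}
\LP=\min_{(p_i)}\ \sum_{i\in V}\sum_{a\in\Lambda}p_i(a)f_i(a)+\sum_{(i,j)\in E}w_{ij}W_{g_{ij}}(p_i,p_j).
\label{eq:LP}
\end{equation}
With the couplings as additional variables, this is a linear program of polynomial size, and $\LP\le\OPT$.

\begin{proposition}\label{prop:hardness}
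Assume the Unique Games Conjecture. For every constant $1\le\rho<\alpha(\calG)$, it is NP-hard to approximate~\eqref{eq:main} with penalties in $\calG$ within the factor $\rho$.
\end{proposition}

This follows by the method of~\cite{MNRS,EVW}. Their statements concern a single metric or require Potts terms to be available, so we include the argument in Appendix~\ref{sec:hardness}. In both theorems, part (c) follows from part (b) and this proposition.

\paragraph{Continuous labels}
Suppose that $x$ ranges over $\mathbb R^V$ and the $f_i\ge0$ are continuous and piecewise-linear with finitely many breakpoints. Let $\Lambda$ consist of $0$ and all their breakpoints. Restricting $x$ to $\Lambda^V$ does not change the optimum.

Indeed, suppose that $x$ takes a value $v\notin\Lambda$. Move all coordinates equal to $v$ together, within the closed interval bounded by the nearest points of $\Lambda$ or other values of $x$. This interval has at least one finite endpoint, and the energy is concave and non-negative on it. Hence the energy is minimized at a finite endpoint. Moving there reduces the number of values outside $\Lambda$, and we repeat.

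\section{Upper bounds}\label{sec:upper}
We construct a random map $X$ from distributions on $\Lambda$ to labels, such that $X(p)$ has law $p$. The algorithm solves~\eqref{eq:LP}, samples $X$ once, and returns $x_i=X(p_i)$.

Assume that $|\Lambda|\ge2$ and $\min\Lambda=0$. Let $d$ and $D$ be the smallest and largest distance between distinct labels. Let $Z$ be the least number of the form $2^jd$ with $Z\ge2D$. The numbers $d,2d,4d,\ldots,Z$ are called {\em scales}, and a {\em schedule} is a sequence of scales
$$
d=s_0\le h_1\le s_1\le\cdots\le h_m\le s_m=Z.
$$

Pick a shift $\theta$ uniformly from $[0,Z/2)$. For a scale $\ell$, an {\em $\ell$-cell} is an interval $[j\ell-\theta,(j+1)\ell-\theta)$ with $j\in\mathbb Z$. One $Z$-cell contains all labels, and each $d$-cell contains at most one. For two labels at distance $t$, the expected number of $\ell$-cell boundaries between them is at most $t/\ell$. They therefore lie in different $\ell$-cells with probability at most $\min\{1,t/\ell\}$.

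We also use variables $U_k$, uniform on $(0,1]$, and exponential variables $\xi_{k,J}$ of rate one, where $1\le k\le m$ and $J$ is an $s_{k-1}$-cell that contains a label. All random choices are independent, and they are shared by all inputs $p$.

\begin{algorithm}[!h]
\caption{Computing $X(p)$ for a given schedule}\label{alg:round}
\begin{algorithmic}[1]
\STATE let $I$ be the $Z$-cell that contains $\Lambda$
\FOR{$k=m,m-1,\ldots,1$}
\STATE {\em ordered step:} scan the $h_k$-cells of $I$ from left to right, and replace $I$ by the first one at which the accumulated mass reaches $U_k\cdot p(I)$
\STATE {\em clock step:} replace $I$ by the $s_{k-1}$-cell $J\subseteq I$ with $p(J)>0$ that minimizes $\xi_{k,J}/p(J)$
\ENDFOR
\STATE return the label in $I$
\end{algorithmic}
\end{algorithm}

Each step of Algorithm~\ref{alg:round} selects a subcell with probability proportional to its mass, so $X(p)$ has law $p$. Ordered steps suit ranges where the penalties are nearly linear, and clock steps suit ranges where they are flat. To quantify their costs, put
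$$
A_k(g,t)=g(h_k)\min\{1,t/s_{k-1}\},\qquad B_k(g,t)=\bar g(h_k)\min\{t,s_k\}.
$$
A step with only one subcell does nothing. Accordingly, we redefine $A_k=0$ if $h_k=s_{k-1}$, and $B_k=0$ if $h_k=s_k$. A schedule has {\em loss} at most $\beta$ for $g$ if
\begin{equation}
\sum_{k=1}^m\bigl(2A_k(g,t)+6B_k(g,t)\bigr)\le\beta\,g(t)\qquad\forall t\in[d,D].
\label{eq:loss}
\end{equation}
The next two lemmas are proved in Sec.~\ref{sec:proof:round} and~\ref{sec:proof:schedule}.

\begin{lemma}\label{lemma:round}
If the schedule has loss at most $\beta$ for $g$, then $\Ex\,g(|X(p)-X(q)|)\le\beta\,W_g(p,q)$ for all distributions $p,q$.
\end{lemma}

\begin{lemma}\label{lemma:schedule}
Let $\calG_0\subseteq\calG$ be the set of penalties used in an instance.
\begin{itemize}
\item[(a)] If $K(\calG)<\infty$, one can find in polynomial time a schedule with loss at most $34K(\calG)$ for all $g\in\calG_0$.
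\item[(b)] In the setting of Theorem~\ref{th:ttv}, suppose that all thresholds lie in $[d,D]$. One can find in polynomial time a schedule with loss at most $4\log_2\kappa+16$ for all $g\in\calG_0$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{th:main}(a) and~\ref{th:ttv}(a)]
The expected unary cost of the output equals the unary cost in~\eqref{eq:LP}, and the two lemmas bound the expected pairwise cost. For truncated TV we first clip the thresholds to $[d,D]$. A threshold $M>D$ can be replaced by $D$. A threshold $M<d$ can be replaced by $d$ if the edge weight is multiplied by $M/d$. These changes preserve the pairwise terms on $\Lambda$ and do not increase $\kappa$. The number of scales is polynomial in the input size, and only cells that contain labels need to be stored.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:round}}\label{sec:proof:round}
An optimal coupling transforms $p$ into $q$ by finitely many transfers of mass from one label to another. By the triangle inequality, it suffices to treat a single transfer of mass $\eta$ from $a$ to $b$. Let $t=|a-b|$. We show that $\Ex\,g(|X(p)-X(q)|)$ is at most $\eta$ times the left-hand side of~\eqref{eq:loss}.

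Fix $\theta$. If the outputs differ, there is a first step in which the two runs choose different subcells of a common cell $I$. Both runs arrive at $I$ with probability at most $\mu_I=\min\{p(I),q(I)\}$, and this event is independent of the randomness used in that step. We can ignore cells with $\mu_I=0$. The runs cannot diverge if $I$ contains neither $a$ nor $b$, or if both labels lie in the same subcell.

\paragraph{Clock step}
Suppose that the subcells have total mass $T>0$, and the mass of one of them is raised from $v$ to $v+\eta$. The winner can change only to that subcell. Hence it changes with probability
$$
\frac{v+\eta}{T+\eta}-\frac vT\le\frac{\eta}{T}.
$$
If $I$ contains exactly one of $a,b$, this applies with $T=\mu_I$, so the runs first diverge in $I$ with probability at most $\eta$. If $I$ contains both labels, compare each of $p,q$ with their pointwise maximum to get the bound $2\eta$.

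Thus the runs first diverge in clock step $k$ with probability at most $2\eta$, and only if $a,b$ lie in different $s_{k-1}$-cells. The outputs then lie in a common $h_k$-cell. After averaging over $\theta$, this step contributes at most $2\eta A_k(g,t)$.

\paragraph{Ordered step}
Let $j$ be the absolute difference between the indices of the two chosen subcells of $I$. If $j\ge1$, the outputs are at most $(j+1)h_k\le2jh_k$ apart, so the penalty is at most $2j\,g(h_k)$. For a boundary $z$ between consecutive subcells, let $F_p(z)$ be the fraction of $p(I)$ lying to the left of $z$, and define $F_q(z)$ likewise. The two choices lie on opposite sides of $z$ with probability $|F_p(z)-F_q(z)|$. The contribution of $I$ is therefore at most
$$
2g(h_k)\sum_z\mu_I\,|F_p(z)-F_q(z)|.
$$

If $I$ contains both $a$ and $b$, the sum equals $\eta$ times the number of boundaries between them. This number is at most $s_k/h_k$, and its expectation is at most $t/h_k$. This case contributes at most $2\eta B_k(g,t)$.

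If $I$ contains exactly one of the labels, each of the fewer than $s_k/h_k$ summands is at most $\eta$. There are two such cells, and this case has probability at most $\min\{1,t/s_k\}$. It contributes at most $4\eta B_k(g,t)$. Summing over all steps proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lemma:schedule}}\label{sec:proof:schedule}
\paragraph{Concave penalties}
Write $K=K(\calG)$ and start from $s_0=d$. Let $h_k\ge s_{k-1}$ be the largest scale such that some member of $\calG_0$ is flat on $[s_{k-1},h_k]$. Then let $s_k\ge h_k$ be the largest scale such that some member is nearly linear on $[h_k,s_k]$. Stop when $s_m=Z$. Until $Z$ is reached, each scale in this sequence is at least twice the preceding one.

Fix any $g\in\calG_0$. By~\eqref{eq:K},
\begin{equation}
g(h_k)\le Kg(s_{k-1}),\qquad\bar g(h_k)\le K\bar g(s_k)\qquad(1\le k\le m).
\label{eq:close}
\end{equation}
For $k<m$, the maximality of $h_k$ and $s_k$ gives
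\begin{equation}
g(s_k)\ge g(2h_k)>2g(s_{k-1}),\qquad\bar g(h_{k+1})\le\bar g(2s_k)<\tfrac12\bar g(h_k).
\label{eq:geometric}
\end{equation}

Given $t\in[d,D]$, choose $r$ with $s_{r-1}\le t<s_r$. We apply~\eqref{eq:close} and sum the geometric series given by~\eqref{eq:geometric}:
\begin{align*}
\sum_{k\le r}A_k&\le K\sum_{k\le r}g(s_{k-1})\le2Kg(t),\\
\sum_{k>r}A_k&\le Kt\sum_{k>r}\bar g(s_{k-1})\le Kt\Bigl(\bar g(s_r)+\sum_{k>r}\bar g(h_k)\Bigr)\le3Kg(t),\\
\sum_{k<r}B_k&\le K\sum_{k<r}g(s_k)\le2Kg(t),\\
\sum_{k\ge r}B_k&\le2t\,\bar g(h_r)\le2Kt\,\bar g(s_r)\le2Kg(t).
\end{align*}
The loss is at most $2\cdot5K+6\cdot4K=34K$.

\paragraph{Truncated TV}
Let $M_-$ and $M_+$ be the smallest and largest threshold. Set $h_1=d$, and let $s_1$ be the largest scale not exceeding $M_-$. Then $A_1=0$ and $B_1\le\min\{t,s_1\}\le g(t)$.

Next, put $h_k=s_k=2s_{k-1}$ for as long as $s_{k-1}<M_+$. There are at most $\log_2\kappa+2$ such indices. Each has $B_k=0$ and, by~\eqref{eq:basic}, $A_k\le2g(t)$.

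Finish with $h_m=s_m=Z$. Since $g(Z)=g(s_{m-1})$, we have $A_m\le g(t)$ and $B_m=0$. The loss is at most $6+4(\log_2\kappa+2)+2$. \qed

\subsection{Extension to monotone metrics}
Corollary~\ref{cor:single} extends, with the factor $136$, to every metric on $\mathbb R$ of the form $g(|a-b|)$ with $g$ non-decreasing. Such a function is subadditive, so $g(t)\le(1+t/s)g(s)$ for all $s,t>0$. For $t>0$ let $\tilde g(t)$ be the minimum of the right-hand side over all distances $s$ between distinct labels, and set $\tilde g(0)=0$. Then $\tilde g$ is a penalty, and $g\le\tilde g\le2g$ on all label distances. It remains to run the algorithm with $\tilde g$.

\section{Lower bounds}\label{sec:lower}
Condition~\eqref{eq:K} can fail in two ways, and we give a construction for each. In both propositions, $g,\varphi\in\calG$ and $0<s<t$, and $n\ge4$ is an integer.

\begin{proposition}\label{prop:linear}
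If $g$ is nearly linear on $[s,t]$ and $\bar\varphi(s)\ge(2n)^{n+1}\bar\varphi(t)$, then $\alpha(\calG)\ge n/12$. This is witnessed by an instance on an outerplanar graph.
\end{proposition}

\begin{proposition}\label{prop:flat}
If $g$ is flat on $[s,t]$ and $\varphi(t)\ge n^{n-1}\varphi(s)$, then $\alpha(\calG)\ge n/144$.
\end{proposition}

If $K(\calG)>(2n)^{n+1}$, then one of the two propositions applies, which proves Theorem~\ref{th:main}(b). Theorem~\ref{th:ttv}(b) follows from Proposition~\ref{prop:linear} with $g(z)=\min\{z,\kappa\}$, $\varphi(z)=\min\{z,1\}$ and $[s,t]=[1,\kappa]$.

\subsection{Nearly linear case: proof of Proposition~\ref{prop:linear}}
We slide a Cantor-like set of allowed labels at unit speed. After certain shifts the set almost coincides with itself, and we add edges that encourage the label to return to its previous value. The relaxation pays little for these edges. A labeling has to pay for them, or oscillate, at each of $n$ scales.

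\paragraph{Construction}
Choose units so that $s=1$. Let $T_0=1$. For $k=1,\ldots,n+1$, let $T_k$ be the least power of two with $\bar\varphi(T_k)\le\bar\varphi(T_{k-1})/n$. Minimality gives
$$
\bar\varphi(T_k)\ge\tfrac12\bar\varphi(T_k/2)>\bar\varphi(T_{k-1})/(2n).
$$
By induction and the hypothesis on $\varphi$, all these numbers exist and $T_{n+1}<t$. Since $\varphi$ is non-decreasing, $T_k\ge nT_{k-1}$. Hence $b_k=T_k/(4T_{k-1})$ is a positive integer. Define
$$
C=\Bigl\{\sum_{k=1}^{n+1}u_kT_{k-1}\ :\ u_k\in\{0,\ldots,b_k-1\}\Bigr\}.
$$
The terms with $k>j$ are multiples of $T_j$, and those with $k\le j$ sum to less than $T_j/4$. Therefore
\begin{equation}
(c\bmod T_j)\in[0,T_j/4)\qquad\forall c\in C,\ \ 1\le j\le n+1.
\label{eq:residue}
\end{equation}

Put $T=T_n$, $V=\{0,\ldots,T\}$ and $\Lambda=\{0,\ldots,T_{n+1}\}$. The unary term $f_i$ is $0$ on $i+C\subseteq\Lambda$ and $nT$ elsewhere. There are two kinds of edges:
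\begin{itemize}
\item The path edges $(i,i+1)$ have cost $2g(z)/g(1)$. For every label distance $z$ this is at least $z$, because $g$ is nearly linear on $[1,t]$.
\item For $1\le j\le n$, the chords of level $j$ are the edges $(i,i+T_j)$ with $i<T$ a multiple of $T_j$. They have cost $\varphi(z)/\bar\varphi(T_j)$, which is at least $\min\{z,T_j\}$ by~\eqref{eq:basic}.
\end{itemize}
No two chords cross, so the graph is outerplanar.

\paragraph{Cost of the relaxation}
Let $p_i$ be the law of $i+\sum_ku_kT_{k-1}$ with independent uniform digits $u_k$. The unary cost is zero, and each path edge costs at most $2$.

Adding $T_j$ changes the range of $u_{j+1}$ to $\{1,\ldots,b_{j+1}\}$. Hence $p_{i+T_j}$ is obtained from $p_i$ by moving mass $1/b_{j+1}$ over the distance $T_{j+1}/4$. A chord of level $j$ thus costs at most
$$
\frac{\varphi(T_{j+1})}{b_{j+1}\,\bar\varphi(T_j)}=4T_j\,\frac{\bar\varphi(T_{j+1})}{\bar\varphi(T_j)}\le\frac{4T_j}{n}.
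$$
Level $j$ has $T/T_j$ chords and there are $n$ levels, so $\LP\le2T+4T=6T$.

\paragraph{Cost of a labeling}
We show that $f(x)\ge nT/2$ for all $x$. We can assume that $x_i\in i+C$ for every $i$. For $0\le j\le n$, let $L_j$ be the sum of $|x_{i+T_j}-x_i|$ over the multiples $i<T$ of $T_j$. For $j\ge1$, let $Q_j$ be the total cost of the chords of level $j$.

Take such a chord $(i,i+T_j)$ and put $z=|x_{i+T_j}-x_i|$. By~\eqref{eq:residue}, the label at the midpoint $i+T_j/2$ differs from both $x_i$ and $x_{i+T_j}$ by at least $T_j/4$. The midpoint is a multiple of $T_{j-1}$. So the terms of $L_{j-1}$ between $i$ and $i+T_j$ sum to at least $\max\{z,T_j/2\}$. The chord itself costs at least $\min\{z,T_j/2\}$, and the two bounds add up to $z+T_j/2$. Summing over the chords of level $j$ gives
$$
L_{j-1}+Q_j\ge L_j+T/2.
$$
Hence $f(x)\ge L_0+\sum_{j=1}^nQ_j\ge nT/2$, and the gap is at least $n/12$. \qed

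\subsection{Flat case: proof of Proposition~\ref{prop:flat}}
Here we show that no good rounding map exists. This suffices because of the following standard consequence of duality (compare~\cite{CV}).

\begin{lemma}\label{lemma:dual}
Let $\alpha=\alpha(\calG)<\infty$. Fix a label set $\Lambda$, a finite set $P$ of distributions on it, and a finite $\calG_0\subseteq\calG$. There is a random map $X:P\to\Lambda$ such that, for all $p,q\in P$, $a\in\Lambda$ and $g\in\calG_0$,
$$
\Pr[X(p)=a]\le\alpha\,p(a),\qquad\Ex\,g(|X(p)-X(q)|)\le\alpha\,W_g(p,q).
$$
\end{lemma}
\begin{proof}
For $x\in\Lambda^P$ let $v(x)$ be the vector with coordinates $\one[x_p=a]$ and $g(|x_p-x_q|)$. Let $v^*$ have the corresponding coordinates $p(a)$ and $W_g(p,q)$. Suppose that no convex combination of the vectors $v(x)$ is coordinatewise at most $\alpha v^*$. Separation then gives $y\ge0$ with $\langle y,v(x)\rangle>\alpha\langle y,v^*\rangle$ for all $x$. Reading $y$ as unary costs and edge weights on the node set $P$, we get an instance with $\OPT>\alpha\cdot\LP$, a contradiction.
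\end{proof}

The obstruction is the next lemma, proved in Sec.~\ref{sec:proof:tree}. We identify a node of a rooted tree with the set of leaves below it, and write $\|p-q\|=\frac12\sum_a|p(a)-q(a)|$.

\begin{lemma}\label{lemma:tree}
Let $\Lambda$ be the set of leaves of a complete binary tree of depth $n\ge1$, and let $N=2^n$. Let $P$ consist of the empirical distributions of all multisets of $N$ or $N-1$ leaves. Suppose that $\alpha\ge1$ and a random map $X:P\to\Lambda$ has the following properties.
\begin{itemize}
\item[(i)] $\Pr[X(p)=a]\le\alpha\,p(a)$ for all $p,a$.
\item[(ii)] $\Pr[X(p)\ne X(q)]\le3\alpha\|p-q\|$ for all $p,q$.
\item[(iii)] If $q$ arises from $p$ by moving mass $\eta$ between two leaves of a node $B$, then the probability that exactly one of $X(p),X(q)$ lies in $B$ is at most $\eta/32$.
\end{itemize}
Then $n\le144\alpha$.
\end{lemma}

To prove Proposition~\ref{prop:flat}, suppose that $\alpha=\alpha(\calG)<n/144$. Set $r_n=s$. By continuity we can choose $r_1,\ldots,r_{n-1}\in[s,t]$ with $\varphi(r_k)=n^{n-k}\varphi(s)$. Since $\bar\varphi$ is non-increasing, $r_k\ge nr_{k+1}\ge3r_{k+1}$.

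Take as labels the sums $\sum_{k=1}^nu_kr_k$ with $u\in\{0,1\}^n$, arranged in a binary tree by the prefixes of $u$. If two labels first differ in digit $k$, their distance lies in $[r_k/2,3r_k/2]$. All distances between distinct labels lie in $[s,3t/2]$.

Let $X$ be given by Lemma~\ref{lemma:dual} for $\calG_0=\{g,\varphi\}$. Property (i) holds by construction. Property (ii) holds because $g(s)\le g(z)\le3g(s)$ on $[s,3t/2]$. Property (iii) is trivial for the root. For a node of depth $k-1\ge1$, Markov's inequality bounds the probability in (iii) by
\begin{equation}
\alpha\eta\,\frac{\varphi(3r_k/2)}{\varphi(r_{k-1}/2)}.
\label{eq:exit}
\end{equation}
This is at most $3\alpha\eta/n<\eta/32$. Lemma~\ref{lemma:tree} now gives $n\le144\alpha$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lemma:tree}}\label{sec:proof:tree}
Suppose that $n>144\alpha$. We show that property (i) forces $X$ to favor the heavier child at a constant fraction of the levels. By (iii), each such level makes a separate contribution to the probability that $X$ changes when one element of a multiset is deleted. Together these contributions will violate (ii).

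\paragraph{A random multiset}
Give every internal node $B$ an independent parameter $\theta_B$, uniform on $[0,1]$. A {\em ball} descends from the root to a leaf, turning left at $B$ with probability $\theta_B$. Given the parameters, different balls are independent. (This is a P\'olya tree~\cite{MSW}.)

Let $c$ be the multiset of leaves reached by $N$ balls, and let $c^-$ be obtained by deleting a uniformly random ball. Both are independent of $X$. We identify multisets with their empirical distributions, so that $\|c-c^-\|\le1/N$. Let $S_B$ be the event that $X(c)$ and $X(c^-)$ lie in different children of $B$. These events are disjoint, so (ii) gives
\begin{equation}
\sum_B\Pr[S_B]\le3\alpha/N.
\label{eq:disjoint}
\end{equation}

Let $\chi_B(a)$ be $+1$ on the left child of $B$, $-1$ on its right child, and $0$ outside $B$. Define
$$
Y_B(c,a)=\chi_B(a)\cdot\sign\Bigl(\sum_{b\in c}\chi_B(b)\Bigr),\qquad Y(c,a)=\sum_BY_B(c,a).
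$$
Thus $Y$ counts how often the path to $a$ enters the heavier child, minus how often it enters the lighter one. We bound $\Ex\,Y(c,X(c))$ from both sides. We will use the fact that, when $m$ balls reach a node, the number that turn left is uniform on $\{0,\ldots,m\}$.

\paragraph{Lower bound}
First let $a$ be the leaf of a uniformly random ball of $c$. Reveal the choices of all balls level by level. If the chosen ball is at a node $B$ with $m\ge1$ balls, the conditional mean of $Y_B(c,a)$ is
$$
\frac1{m+1}\sum_{i=0}^m\frac{|2i-m|}{m}\ge\frac12.
$$
The $n$ terms along the path lie in $[-1,1]$, so the Azuma--Hoeffding inequality gives $\Pr[Y(c,a)<n/4]\le e^{-n/32}$. Applying (i) for each fixed $c$, we get
$$
\Pr[Y(c,X(c))<n/4]\le\alpha e^{-n/32}\le\alpha e^{-4.5\alpha}<\tfrac1{10}.
$$
Since $Y\ge-n$, it follows that
\begin{equation}
\Ex\,Y(c,X(c))\ge\tfrac9{10}\cdot\tfrac n4-\tfrac n{10}=\tfrac n8.
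\label{eq:Ylower}
\end{equation}

\paragraph{Upper bound}
Fix an internal node $B$. Condition on the balls that end outside $B$, and hence on the number $m$ of balls in $B$. We claim that, under this conditioning,
\begin{equation}
\Ex\,Y_B(c,X(c))\le2N\Pr[S_B]+\frac m{16N}+\frac{3\alpha}N.
\label{eq:YB}
\end{equation}
For $m=0$ the left-hand side is zero, so let $m\ge1$.

Run the ball process independently in the two subtrees of $B$. This gives exchangeable sequences of leaves $u_1,u_2,\ldots$ on the left and $v_1,v_2,\ldots$ on the right. Add initial segments of these sequences to the balls outside $B$, to form the multisets
\begin{align*}
c_i&\quad\text{with }u_1,\ldots,u_i\text{ and }v_1,\ldots,v_{m-i}&&(0\le i\le m),\\
c_i^-&\quad\text{with }u_1,\ldots,u_i\text{ and }v_1,\ldots,v_{m-1-i}&&(0\le i<m).
\end{align*}
Then $c$ is distributed as $c_i$ for a uniform index $i$.

Let $\ell_i$ be the indicator that $X(c_{i+1})$ and $X(c_i^-)$ lie in different children of $B$. Let $\ell'_i$ be the same indicator for $X(c_i)$ and $X(c_i^-)$. The first pair corresponds to deleting one of $i+1$ balls on the left, and the second to deleting one of $m-i$ balls on the right. By exchangeability,
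\begin{equation}
N\Pr[S_B]\ge\frac1{m+1}\sum_{i=0}^{m-1}\Ex\bigl[(i+1)\ell_i+(m-i)\ell'_i\bigr].
\label{eq:SB}
\end{equation}

Put $\chi_i=\chi_B(X(c_i))$. The left-hand side of~\eqref{eq:YB} is the expectation of
\begin{equation}
\frac1{m+1}\sum_{i=0}^m\sign(2i-m)\,\chi_i=\frac1{m+1}\sum_{i=0}^{m-1}\min\{i+1,m-i\}\,(\chi_{i+1}-\chi_i),
\label{eq:parts}
\end{equation}
where we summed by parts.

Call an outcome {\em mixed} if some, but not all, of the $2m+1$ labels $X(c_i),X(c_i^-)$ lie in $B$. Consecutive multisets $c_i$ differ by moving one ball inside $B$, and so do consecutive multisets $c_i^-$. Apply (iii) along both sequences and (ii) to the pair $c_0,c_0^-$. A mixed outcome then has probability at most
$$
\frac m{32N}+\frac{m-1}{32(N-1)}+\frac{3\alpha}N\le\frac m{16N}+\frac{3\alpha}N.
$$
For a mixed outcome, the left-hand side of~\eqref{eq:parts} is at most $1$. For every other outcome, $|\chi_{i+1}-\chi_i|\le2(\ell_i+\ell'_i)$ for all $i$. Comparing the right-hand side of~\eqref{eq:parts} with~\eqref{eq:SB} proves~\eqref{eq:YB}.

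Finally, remove the conditioning and sum~\eqref{eq:YB} over the $N-1$ internal nodes. Their ball counts add up to $nN$. By~\eqref{eq:disjoint} and~\eqref{eq:Ylower},
$$
\frac n8\le6\alpha+\frac n{16}+3\alpha.
$$
This means $n\le144\alpha$, contrary to our assumption. \qed

\subsection{Sharpness}
The parameter $K$ decides whether the gap is finite, but it does not determine its order of magnitude. Appendix~\ref{sec:sharp} shows that both extremes allowed by Theorem~\ref{th:main} occur.

\begin{proposition}\label{prop:sharp}
There are families with arbitrarily large finite $K$ and $\alpha(\calG)=\Omega(K)$. There are also families with arbitrarily large finite $K$ and $\alpha(\calG)=O(\log K/\log\log K)$.
\end{proposition}

\section{Conclusion}
For scalar labels and non-negative unary terms, a common concave penalty always admits a constant-factor approximation, on any graph. When the penalty varies between edges, the standard relaxation has a bounded gap exactly when $K(\calG)$ is finite. Under the Unique Games Conjecture, constant-factor approximation is NP-hard for all remaining families. In particular, the edge-dependent truncations that dynamic programming handles on a tree make the problem harder to approximate on general graphs.

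Two quantitative questions remain open. We do not know the best constant in Corollary~\ref{cor:single}, and we have not closed the factor $\log\log\kappa$ between the bounds of Theorem~\ref{th:ttv}.

\appendix
\section{Proof of Proposition~\ref{prop:hardness}}\label{sec:hardness}
\paragraph{Tools}
A unique game consists of a biregular bipartite graph with sides $U,U'$ and a permutation $\pi_{uv}$ of $[R]$ for each edge, where $u\in U$ and $v\in U'$. An assignment $r:U\cup U'\to[R]$ satisfies the edge if $\pi_{uv}(r_u)=r_v$. The value of the game is the largest fraction of edges that can be satisfied. The Unique Games Conjecture~\cite{Khot}, in its standard biregular form, says that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

Fix a distribution $p$ with finite support $\Omega$. Let $y\sim p^R$, and obtain $y^\epsilon$ by resampling each coordinate independently with probability $\epsilon$. For $H:\Omega^R\to[0,1]$, let $\mathrm{Inf}_r^{\le k}(H)$ be the sum of the squared norms of the Efron--Stein components of $H$ indexed by sets that contain $r$ and have size at most $k$. These {\em influences} are convex in $H$, each is at most $1$, and their sum over $r$ is at most $k$.

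The Majority Is Stablest theorem~\cite{MOO} gives, for all $\epsilon\in(0,1)$ and $\eta>0$, constants $k$ and $\tau>0$, independent of $R$, with the following property. If $H$ has mean $\mu$ and all its influences are at most $\tau$, then
$$
\Ex[H(y)H(y^\epsilon)]\le\Gamma_{1-\epsilon}(\mu)+\eta.
$$
Here $\Gamma_{1-\epsilon}(\mu)$ is the probability that two standard Gaussians of correlation $1-\epsilon$ both lie below their $\mu$-quantile. For fixed $\delta>0$ and $\mu\in[\delta,1-\delta]$, the difference $\mu-\Gamma_{1-\epsilon}(\mu)$ has order $\sqrt\epsilon$. Taking $\eta=\epsilon$ sufficiently small, we obtain for such $H$
\begin{equation}
\Ex[H(y)(1-H(y^\epsilon))]\ge c_\delta\sqrt\epsilon,\qquad c_\delta>0.
\label{eq:MOO}
\end{equation}

\paragraph{Reduction}
Fix an instance with optimum $\OPT$ and a solution of~\eqref{eq:LP} of cost $c$, with couplings $p_{ij}$, such that $\OPT>\rho c$. After a small perturbation, the unary costs, weights and probabilities are rational. Fix also some $g\in\calG$. Constants in $O(\cdot)$ may depend on these data. We choose $\delta<1/|\Lambda|$, then $\epsilon$, then $\zeta\le\epsilon$, each sufficiently small.

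Given a unique game, create a node with label $F_{u,i}(y)\in\Lambda$ for every $u\in U$, $i\in V$ and $y$ in the support of $p_i^R$. The energy is $E_1+\epsilon^{-3/4}E_2$, where
\begin{align*}
E_1&=\Ex_u\Bigl[\sum_i\Ex_{y\sim p_i^R}\,f_i(F_{u,i}(y))+\sum_{(i,j)}w_{ij}\,\Ex_{(y,y')\sim p_{ij}^R}\,g_{ij}\bigl(|F_{u,i}(y)-F_{u,j}(y')|\bigr)\Bigr],\\
E_2&=\sum_i\Ex_{v,u,u'}\,\Ex_{y\sim p_i^R}\ g\bigl(|F_{u,i}(y\circ\pi_{uv})-F_{u',i}(y^\epsilon\circ\pi_{u'v})|\bigr).
\end{align*}
In $E_1$ the vertex $u$ is uniform. In $E_2$ the vertex $v\in U'$ is uniform, $u,u'$ are independent uniform neighbors of $v$, and the expectation includes the resampling. This is an instance of~\eqref{eq:main} of polynomial size.

\paragraph{Games of large value}
If an assignment $r$ satisfies a fraction $1-\zeta$ of the edges, put $F_{u,i}(y)=y_{r_u}$. Then $E_1=c$ and $E_2=O(\epsilon+\zeta)$, so the energy is $c+O(\epsilon^{1/4})$.

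\paragraph{Games of small value}
Suppose that the value is at most $\zeta$, and consider a labeling of energy at most $\OPT$. For $v\in U'$, $i\in V$ and $a\in\Lambda$ define
$$
H_{v,i,a}(y)=\Pr_{u\text{ adjacent to }v}\bigl[F_{u,i}(y\circ\pi_{uv})=a\bigr].
$$

Let $\beta$ be the fraction of vertices $v$ for which one of these functions has an influence above $\tau$, and assign the corresponding coordinate to $v$. By convexity, for at least a fraction $\tau/2$ of its neighbors $u$, the matching coordinate has influence at least $\tau/2$ on one of the functions $\one[F_{u,i}=a]$. Each $u$ has at most $2k|V||\Lambda|/\tau$ coordinates of this kind; assign one of them at random. This gives $\zeta\ge\beta\tau^2/(4k|V||\Lambda|)$, so $\beta\le\delta$ for small $\zeta$.

We have $E_2=O(\epsilon^{3/4})$, and $g$ is bounded away from zero on distances between distinct labels. Therefore
$$
\Ex_v\sum_{i,a}\Ex\bigl[H_{v,i,a}(y)(1-H_{v,i,a}(y^\epsilon))\bigr]=O(\epsilon^{3/4}).
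$$
By~\eqref{eq:MOO}, at most a further fraction $O(\epsilon^{1/4}/c_\delta)\le\delta$ of the vertices $v$ has a function $H_{v,i,a}$ with mean in $[\delta,1-\delta]$.

For each remaining $v$ and each $i$, the means sum to one over $a$. So some label $x_i$ has $\Ex H_{v,i,x_i}>1-\delta$. For a random neighbor $u$ of $v$, the bracket in $E_1$ then has expectation at least $(1-2\delta)f(x)\ge(1-2\delta)\OPT$. By biregularity, $E_1\ge(1-2\delta)^2\OPT$.

Hence every labeling has energy at least $(1-2\delta)^2\OPT$. For small $\delta$ and $\epsilon$ this exceeds $\rho\,(c+O(\epsilon^{1/4}))$, so a $\rho$-approximation distinguishes the two kinds of games. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{sec:sharp}
\paragraph{Gap of order $K$}
For $R\ge2$, let $\calG$ consist of the Potts penalty and the functions $\varphi_M(z)=\one[z>0]+\min\{z/M,R\}$ for all $M>0$. On $(0,\infty)$ every member varies by a factor of at most $R+1$. So a member can be nearly linear on $[s,t]$ only if $t/s\le2R+2$. Both implications in~\eqref{eq:K} therefore hold with $K=2R+2$.

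Suppose that $\alpha=\alpha(\calG)\le R/80$. For an arbitrary $n$, repeat the proof of Proposition~\ref{prop:flat} with $r_k=(2R)^{n-k}$. The Potts penalty gives property (ii). For nodes of depth $k-1$, use $\varphi_{r_k}$ in~\eqref{eq:exit}. The resulting bound is at most $5\alpha\eta/(2R)\le\eta/32$, which gives (iii). Lemma~\ref{lemma:tree} then yields $n\le144\alpha$ for every $n$, which is impossible. Hence $\alpha(\calG)>R/80=\Omega(K)$. By Theorem~\ref{th:main}(a), $K\to\infty$ as $R\to\infty$.

\paragraph{Gap of order $\log K/\log\log K$}
For large $R$, let $\calG$ consist of
$$
\varphi(z)=\sqrt z\qquad\text{and}\qquad g(z)=\min\bigl\{\sqrt z,\ 1+(\sqrt z-1)/R\bigr\}.
$$
Since $\varphi/R\le g\le\varphi$ and $g$ is flat on $[1,R^2]$, we have $R\le K\le2R$.

Let $b=\Theta(\log R)$ be a power of two. Use a schedule with $h_k=s_k$, so that all $B_k$ vanish. Put $s_k=bs_{k-1}$ if $[s_{k-1},bs_{k-1}]\subseteq[1,R^2]$ and $s_k=2s_{k-1}$ otherwise, capping the sequence at $Z$.

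For $\varphi$ we have $A_k\le\sqrt{bs_{k-1}}\min\{1,t/s_{k-1}\}$. These terms sum to $O(\sqrt b)\,\varphi(t)$ by a geometric series.

For $g$ we have $A_k\le2g(s_{k-1})\min\{1,t/s_{k-1}\}\le2g(t)$. On each of the ranges $(0,1)$ and $(R^2,\infty)$, the function $g$ is within a factor $2$ of a multiple of $\sqrt z$. The terms with $s_{k-1}$ in these ranges therefore sum to $O(g(t))$, again by a geometric series. There are $O(\log R/\log b+\log b)$ other terms.

The loss is thus $O(\log R/\log\log R)$ for both penalties, and Lemma~\ref{lemma:round} gives the same bound on $\alpha(\calG)$. \qed

\end{document}
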